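# Optimal Distributed Feature Selection via Weak Subadditivity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of a regression problem are spread at random over many machines, a common way to select $k$ of them is to have each machine send a short list to a coordinator. Khanna et al. bound the fraction of $R^2$ that survives by a product of two factors. One comes from the submodularity ratio. The other comes from a *subadditivity ratio*, which they introduce for their proof.

We ask whether the subadditivity ratio measures a real obstacle, and show that it determines the best possible guarantee. Let $\nu$ be the subadditivity ratio of the $k$ columns we compete with, minimized over responses. With one round of communication and $k$ selected features, the optimal ratio for large $k$ is $\nu/2$. It requires no assumption on the other columns, and $\nu/3$ is attainable in polynomial time. If more features may be selected, the optimal ratio for every design is an explicit function $\rho(\nu)$, with $\rho(1)=3/4$ and $\rho(\nu)\sim2\nu$ as $\nu\to0$. Our protocols send a number of columns per machine that is nearly linear in $k$. The matching lower bounds hold for all protocols with many machines and sublinear communication.

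## 1 Introduction

Sparse linear regression asks for
$$\min_\beta\|y-X\beta\|^2\quad\text{subject to}\quad\|\beta\|_0\le k,$$
where the response $y$ and the columns $x_1,\dots,x_d$ of $X$ are unit vectors in $\mathbb R^n$. Equivalently, it maximizes the $R^2$ statistic $f(S)=\|P_Sy\|^2$ over sets of $k$ columns, where $P_S$ projects onto their span.

For very large $d$, the columns are split at random among $l$ machines. DistributedGreedy [4] runs forward selection on each machine, runs it again on the union of the results, and returns the best set it has seen. Khanna et al. [1] state the guarantee $\frac{\nu_k}{2}(1-e^{-\gamma})$ for it, where $\gamma$ is the submodularity ratio [2] and $\nu_k$ is their subadditivity ratio. For regression they deduce the ratio $(1-e^{-\lambda_{2k}})/(2\kappa)$. Here $\kappa$ is the condition number of the Gram matrix of the optimal columns, and $\lambda_{2k}\le1$ is the least $2k$-sparse eigenvalue of $X^\top X$.

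The subadditivity ratio plays no role in the single-machine bound. Is it an artifact of one analysis, or is it the price of distributing the features? We show that it is the price, and compute that price exactly. Let $\nu$ be the ratio of the optimal columns, minimized over responses. It always satisfies $\nu\ge2/(1+\kappa)$. Up to factors $1-\varepsilon$, we prove the following.

1. One round suffices to find $k$ features with ratio $\nu/2$ if the coordinator searches the columns it receives exhaustively. It suffices for ratio $\nu/3\ge1/(3\kappa)$ in polynomial time (Theorem 1).
2. With $O(k/(\nu\varepsilon^2))$ features, a greedy protocol attains
$$\rho(\nu)=\min_{t\ge0}\frac{4(1-2ct+t^2)}{\big(1+\sqrt{1-4ct+4t^2}\big)^2},\qquad c=1-\nu\tag{1}$$
(Theorem 2).
3. Both $\nu/2$ and $\rho(\nu)$ are optimal for every $\nu$, even with arbitrary messages and unlimited computation (Theorem 3). For orthonormal optimal columns the two thresholds are $1/2$ and $3/4$.
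4. DistributedGreedy itself attains $\nu/12$, so it is within a constant factor of optimal for every design (Theorem 4).

**Related Work.** Besides [1], the closest result is due to Altschuler et al. [3], who also allow matrix responses. They obtain the one-round ratio $1/(8\kappa)$ using up to $32k/\lambda$ columns, where $\lambda$ is the least Gram eigenvalue of the optimal columns. On one machine they obtain $1-\varepsilon$ with $16k/(\varepsilon\lambda)$ columns. For a single response, our polynomial-time bound exceeds the spectral one-round bounds of [1] and [3] for every design, and it uses only $k$ columns. Selecting the $k$ largest correlations also takes one round, but its guarantee [2] needs every set of $k$ columns to be well conditioned.

Several of our tools are borrowed. Tracking which optimal elements a machine would accept comes from [5, 6]. Barbosa et al. [7] amplify acceptance probabilities by repeated runs on copies of the data. We use blocks within a machine instead, in the spirit of sample-and-prune [8] and the sampling lemma [9]. We also use Frank–Wolfe coresets [10] and Maurey's sampling argument, as in [11]. The sign averaging in Lemma 1 is the classical proof that unconditional bases of Hilbert space are Riesz bases. Hiding a vector among nearly orthogonal decoys appears in streaming lower bounds for geometric problems [12], and hiding complementary elements appears in [13].

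## 2 Background

*Notation.* Columns are identified with their indices, and $\beta_S$ is $\beta$ with the entries outside $S$ set to zero. Unmarked norms are Euclidean. With $q(z)=2\langle y,z\rangle-\|z\|^2$, the value $f(S)$ is the maximum of $q$ on the span of $S$. A *benchmark* $A^*$ is any set of $k\ge2$ linearly independent columns. Our guarantees hold for every benchmark, optimal or not.

**Definition 1 (Subadditivity ratio of a design).**
$$\nu(A^*)=\inf_{y:\,f(A^*)>0}\ \min_{T\sqcup R=A^*}\frac{f(T)+f(R)}{f(A^*)}.$$

The inner minimum is the ratio of [1] for the set $A^*$. We take the worst response, as their spectral bound does, and make no claim for the response-specific ratio. Throughout,
$$c=1-\nu,\qquad K=\frac{1+c}{1-c},\qquad\text{so that}\quad\frac1{1+K}=\frac\nu2 .$$

**Lemma 1.** *Let $\nu(A^*)\ge\nu>0$. Let $T,R\subseteq A^*$ be disjoint, let $\beta$ be supported on $T\cup R$, and put $a=X\beta_T$, $b=X\beta_R$, $w=a+b$. Then:*

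*(a) $|\langle a,b\rangle|\le c\|a\|\|b\|$ and $\|a-b\|^2\le K\|w\|^2$. If $\nu=\nu(A^*)$, both are equalities for some choice with $a,b\neq0$.*

*(b) $\|b\|^2\le\|w\|^2/(1-c^2)\le\|w\|^2/\nu$.*

*(c) $\|b\|^2+\|\beta_T\|^2\le K\|w\|^2$.*

*(d) $\|\beta\|^2/K\le\|w\|^2\le K\|\beta\|^2$.*

Omitted proofs are in the appendix. By (a), the constant $K$ of a design is the largest factor by which changing signs in $\beta$ can increase $\|X\beta\|^2$. Hence $K\le\kappa$, that is, $\nu(A^*)\ge2/(1+\kappa)$.

The gap between $K$ and $\kappa$ can be quadratic. For an integer $K\ge2$, take two columns with correlation $c$, and orthogonally to them take $K-1$ columns with pairwise correlation $1/2$. This design has constant $K$ and $\kappa\ge K^2/4$.

### 2.1 One-Round Protocols

Each column goes to an independent, uniformly random machine, and everyone knows $y$. Each machine sends one message to a coordinator, who outputs a set of indices. Shared randomness is allowed.

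We consider two ways to measure the total *communication* $\Gamma$. In a *forwarding protocol*, the output is a subset of the forwarded columns, and $\Gamma$ bounds their expected number. In a *bit protocol*, messages are arbitrary prefix-free strings, and $\Gamma$ bounds their expected total length. Our algorithms are forwarding protocols, and our lower bounds cover both kinds.

### 2.2 Greedy Selection

$\mathrm{Greedy}(B,s)$ makes $s$ steps, each adding the column of $B$ that increases $f$ most. Once $B$ is exhausted, the remaining steps do nothing. All ties in this paper are broken by a fixed order.

Given a selection rule $\mathrm{Sel}$, we say that $B$ *accepts* $i$ if $i\in\mathrm{Sel}(B\cup\{i\})$, and *rejects* $i$ otherwise. Our rules are sequences of maximizations over columns. A rejected column wins none of them, so the runs on $B$ and $B\cup\{i\}$ coincide. This is the consistency property used in [5, 6].

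**Lemma 2.** *Suppose $s$ greedy steps on $B$, from any initial set, end with value at most $V$. Then the projection $h$ of $y$ before some step satisfies $|\langle y-h,x_i\rangle|\le\sqrt{V/s}$ for every $i$ that belongs to $B$ or is rejected by $B$.*

*Proof.* Some step gains at most $V/s$. Adding $i$ at that step would gain at least $\langle y-h,x_i\rangle^2$. ∎

Both of our protocols use the following first stage.

> **Algorithm 1:** $\mathrm{Screen}(\mathrm{Sel},N)$
> 1. Each machine assigns its columns independently and uniformly to $N$ blocks.
> 2. It forwards each of its columns that is accepted by at least one of its blocks.
> 3. The coordinator receives the union $U$.

Let $B_1$ be the first block of the first machine. Note that $\mathrm{Sel}(B_1)\subseteq U$. Define
$$R=A^*\cap U,\qquad T=\{i\in A^*\setminus U:\ B_1\text{ rejects }i\},\qquad F=f(T\cup R).\tag{2}$$
The next lemma says that these two sets carry almost all the value of the benchmark.

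**Lemma 3.** *Let $\nu(A^*)\ge\nu$, and suppose $\mathrm{Sel}$ returns at most $s$ columns. Then each machine forwards at most $N^2s$ columns in expectation, and $\mathbb E F\ge(1-K^2/N)f(A^*)$.*

In Sections 3 and 4 we fix $0<\varepsilon\le1/6$ and $N=\lceil K^2/\varepsilon\rceil$. With $T,R,F$ as in (2), we write
$$P_{T\cup R}\,y=X\beta=w=a+b,\qquad a=X\beta_T,\quad b=X\beta_R,$$
where $\beta$ is supported on $T\cup R$. Thus $\langle y,w\rangle=\|w\|^2=F$.

## 3 Selecting $k$ Features

The coordinator holds $R$ and needs a substitute for $T$. The first machine must build that substitute without seeing $R$. Our strategy is to solve least squares approximately over $\ell_1$ balls of many radii. The first-order condition controls how the solution interacts with $R$. The $\ell_1$ constraint controls the cost of reducing it to $|T|$ columns. Lemma 1(c) then bounds the *sum* of these two losses.

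> **Algorithm 2:** $\mathrm{FWPath}(B)$, with $\eta=\varepsilon/(8k)$ and $r=\lceil24k/\varepsilon^2\rceil$
> 1. If $B$ is empty, return $\emptyset$. Otherwise select a column attaining $m=\max_{i\in B}|\langle y,x_i\rangle|$.
> 2. For each integer power $g$ of $1+\varepsilon$ in $[\varepsilon\nu/3,\ 2k/\varepsilon]$, set $\mu=mg$ and $h_0=0$. For $j=0,\dots,r-1$:
>    - let $u_j$ maximize $\langle y-h_j,u\rangle$ over $u\in\{\pm\mu x_i:i\in B\}$, and select its column;
>    - set $h_{j+1}=h_j+\eta(u_j-h_j)$.
> 3. Return all selected columns.

To *sample $t$ columns from* a coefficient vector $\alpha\ne0$, draw $t$ independent indices with probabilities $|\alpha_i|/\|\alpha\|_1$. Let $h'$ be the average of the corresponding vectors $\|\alpha\|_1\operatorname{sign}(\alpha_i)x_i$. It has mean $X\alpha$ and total variance at most $\|\alpha\|_1^2/t$. Hence, for every $z$,
$$\mathbb E\,q(z+h')\ge q(z+X\alpha)-\|\alpha\|_1^2/t.\tag{3}$$
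When $\alpha=0$ we sample nothing and read the last term as zero. In particular, $k$ sampled columns have expected value at least
$$\Psi(\alpha):=q(X\alpha)-\|\alpha\|_1^2/k.$$

**Lemma 4.** *Let $\nu(A^*)\ge\nu$ and $\mathrm{Sel}=\mathrm{FWPath}$. For each $\theta\in[\nu/3,\nu/2]$, some $\alpha$ supported on $\mathrm{Sel}(B_1)$ satisfies one of the following:*

*(i) $\Psi(\alpha)\ge\theta F$;*

*(ii) $\|\alpha\|_1\le(1+\varepsilon)\theta\|\beta_T\|_1$ and $\langle y-X\alpha,\ \theta a-X\alpha\rangle\le\varepsilon\theta F$.*

**Theorem 1.** *In $\mathrm{Screen}(\mathrm{FWPath},N)$, each machine forwards $O\big(k\nu^{-4}\varepsilon^{-5}\log\frac{k}{\varepsilon\nu}\big)$ columns in expectation. For any number of machines and every benchmark with $\nu(A^*)\ge\nu$:*

*(a) The best set $S\subseteq U$ of at most $k$ columns satisfies $\mathbb Ef(S)\ge(1-6\varepsilon)\frac\nu2f(A^*)$.*

*(b) If $S$ consists of $k$ columns sampled from a maximizer of $\Psi$ over vectors supported on $U$, then $\mathbb Ef(S)\ge(1-6\varepsilon)\frac\nu3f(A^*)$. This protocol runs in polynomial time.*

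*Proof.* FWPath selects $O(k\varepsilon^{-3}\log\frac k{\varepsilon\nu})$ columns, so Lemma 3 gives the communication bound. Maximizing $\Psi$ is a convex quadratic program.

Take $\theta=\nu/2$ for (a) and $\theta=\nu/3$ for (b). By Lemma 3, it suffices to obtain value $(1-5\varepsilon)\theta F$ for each fixed assignment of columns to blocks. In case (i) of Lemma 4, this follows from (3).

In case (ii), put $h=X\alpha$. Expanding both sides, with $\langle y,w\rangle=\|w\|^2=F$, verifies the identity
$$q(\theta b+h)=2\theta F-\theta^2(F+\|b\|^2)+\|h-\theta w\|^2-2\langle y-h,\theta a-h\rangle .$$
Therefore
$$q(\theta b+h)\ge(2-2\varepsilon)\theta F-\theta^2(F+\|b\|^2).\tag{4}$$
We also have $(1+\varepsilon)^2\le1+3\varepsilon$, and $\theta\|\beta\|^2\le\theta KF\le F$ by Lemma 1(d).

For (a), keep $R$ and sample $|T|$ columns from $\alpha$. This uses at most $k$ columns of $U$. The loss in (3) is
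$$\|\alpha\|_1^2/|T|\le\theta^2\|\beta_T\|^2+3\varepsilon\theta F.$$
By (4) and Lemma 1(c), some outcome has value at least
$$(2-5\varepsilon)\theta F-\theta^2\big(F+\|b\|^2+\|\beta_T\|^2\big)\ \ge\ (2-5\varepsilon)\theta F-\theta^2(1+K)F=(1-5\varepsilon)\theta F.$$

For (b), the vector $\alpha+\theta\beta_R$ is supported on $U$ and has $\ell_1$ norm at most $(1+\varepsilon)\theta\sqrt k\,\|\beta\|$. So
$$\Psi(\alpha+\theta\beta_R)\ge(2-5\varepsilon)\theta F-\theta^2\big(F+\|b\|^2+\|\beta\|^2\big).$$
By Lemma 1(b) and (d), the last bracket is at most $(1+1/\nu+K)F=3F/\nu=F/\theta$. ∎

The factor $1-e^{-\gamma}$ is absent from these bounds. Columns outside the benchmark may be duplicated or arbitrarily correlated.

## 4 Selecting More Than $k$ Features

On one machine, extra features remove the approximation loss [3]. After one round of communication, they remove only part of it. What remains is the value of a planar extremal problem.

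**Lemma 5.** *Let $M$ be the maximum of $\|b+a/2\|+\|a/2\|$ over all vectors with $\|a+b\|=1$ and $\langle a,b\rangle\ge-c\|a\|\|b\|$. It is attained with equality in the last constraint, and $M^{-2}=\rho(\nu)$. Moreover, $\rho(1)=3/4$ and*
$$\frac{\nu(2-\nu)}{1+\nu(2-\nu)}\le\rho(\nu)\le\nu(2-\nu).$$

**Theorem 2.** *Let $s=\lceil kK/\varepsilon^2\rceil$ and run $\mathrm{Screen}(\mathrm{Greedy}(\cdot,s),N)$. Let the coordinator start from $\mathrm{Greedy}(B_1,s)$ and make $s$ further greedy steps on $U$. The resulting set $S$ has at most $2s$ columns. For any number of machines and every benchmark with $\nu(A^*)\ge\nu$,*
$$\mathbb Ef(S)\ge(1-3\varepsilon)\rho(\nu)f(A^*).$$

*Proof.* Let $V=f(S)$. Apply Lemma 2 to the run on $B_1$ and to the coordinator's run. This gives projections $h$ and $p$ of $y$ with
$$|\langle y-h,x_i\rangle|\le\sqrt{V/s}\ \ (i\in T),\qquad|\langle y-p,x_i\rangle|\le\sqrt{V/s}\ \ (i\in R).$$
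The two subspaces are nested, so $\langle p-h,h\rangle=0$. Hence $\|2h-p\|=\|p\|\le\sqrt V$. Since $\|\beta\|_1\le\sqrt{kKF}$,
$$\begin{aligned}F=\langle y,a+b\rangle&\le\langle h,a\rangle+\langle p,b\rangle+\varepsilon\sqrt{VF}\\&=\langle p,b+a/2\rangle+\langle2h-p,a/2\rangle+\varepsilon\sqrt{VF}\ \le\ (M+\varepsilon)\sqrt{VF}.\end{aligned}$$
The last step uses Lemmas 1(a) and 5. As $M\ge1$, we get $V\ge(1-2\varepsilon)\rho(\nu)F$. Lemma 3 completes the proof. ∎

## 5 Lower Bounds

Both lower bounds hide benchmark columns among columns that look the same to any single machine. Fix $(A^*,y)$, a set $T\subseteq A^*$, and a subspace $W$ containing $y$. A *decoy* of $i\in T$ is a vector
$$P_Wx_i+\|x_i-P_Wx_i\|\,e,$$
where $e$ is a unit vector in a new orthogonal direction, different for each decoy. Let $V_s$ be the largest value of $f$ on at most $s$ columns taken from $A^*\setminus T$ and the decoys.

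**Lemma 6.** *Consider any protocol for $d\ge k$ columns and $l$ machines that has communication $\Gamma$ and outputs at most $s$ columns. On some instance containing an isometric copy of $(A^*,y)$, its expected value is at most $V_s+\Delta_s$, where*
$$\Delta_s=\frac{k^2}{l}+\frac{k(\Gamma+2s)}{\lfloor d/k\rfloor}.$$

For fixed $k$, the error $\Delta_s$ tends to zero when $l\to\infty$ and $\Gamma+s=o(d)$.

**Theorem 3.**

*(a) Let $\nu\in(0,1]$ and let $k$ be even. Every protocol that outputs at most $k$ columns has an instance with a benchmark satisfying $\nu(A^*)=\nu$ and $f(A^*)=1$, on which*
$$\mathbb Ef(S)\le\frac k{k-1}\cdot\frac\nu2+\Delta_k .$$

*(b) For every benchmark $A^*$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. Every protocol with $l\ge1/\delta$ and $\Gamma+s\le\delta d$ that outputs at most $s$ columns has an instance containing an isometric copy of $A^*$, with $f(A^*)>0$, on which*
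$$\mathbb Ef(S)\le\big(\rho(\nu(A^*))+\varepsilon\big)f(A^*).$$

*Proof.* (a) Let $e_1,\dots,e_k$ be the unit vertices of a regular simplex centered at the origin of $y^\perp$. Put
$$x_i=\sqrt\zeta\,y+\sqrt{1-\zeta}\,e_i,\qquad\zeta=\frac1{1+(k-1)K}.$$
These columns sum to a positive multiple of $y$, so $f(A^*)=1$.

Their Gram matrix has eigenvalue $k\zeta$ on the all-ones vector and eigenvalue $(1-\zeta)k/(k-1)=Kk\zeta$ on its complement. Sign changes therefore increase $\|X\beta\|^2$ by at most a factor $K$. Flipping half the signs of the all-ones vector attains this factor. By Lemma 1(a), $\nu(A^*)=\nu$.

Take $T=A^*$ and $W=\operatorname{span}(y)$. The decoys have correlation $\sqrt\zeta$ with $y$ and $\zeta$ with each other. Hence
$$V_k=\frac{k\zeta}{k\zeta+1-\zeta}=\frac k{k+(k-1)K}\le\frac k{k-1}\cdot\frac\nu2 ,$$
and Lemma 6 applies.

(b) Let $\nu=\nu(A^*)$, and choose a split $T\sqcup R=A^*$ that attains the cosine $c$. Each $w\in\operatorname{span}A^*$ is uniquely $a+b$ with $a\in\operatorname{span}T$ and $b\in\operatorname{span}R$. Define the norm
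$$\mathcal N(w)=\|b+a/2\|+\|a/2\|.$$
By Lemmas 1(a) and 5, $\mathcal N(w)\le M\|w\|$, with equality at some unit vector $w_0$. A subgradient of $\mathcal N$ at $w_0$ has length at most $M$ and inner product $M$ with $w_0$, so it equals $Mw_0$. Thus $M\langle w_0,w\rangle\le\mathcal N(w)$ for all $w$.

Let $y=\tau w_0+\sqrt{1-\tau^2}\,e$, where $0<\tau<1$ and $e$ is a unit vector orthogonal to $A^*$. Then $f(A^*)=\tau^2$. The projection $Q$ onto $y^\perp$ satisfies $\|Qz\|\ge\sqrt{1-\tau^2}\|z\|$ on $\operatorname{span}A^*$. Consequently
$$\langle y,a+b\rangle\le\omega\big(\|Q(b+a/2)\|+\|Qa/2\|\big),\qquad\omega=\frac{\tau}{M\sqrt{1-\tau^2}}.$$
By the Hahn–Banach theorem, there are $v,v'\perp y$ of length at most $\omega$ such that
$$\langle y,a+b\rangle=\langle v,b+a/2\rangle+\langle v',a/2\rangle\quad\text{for all }a\in\operatorname{span}T,\ b\in\operatorname{span}R.\tag{5}$$
Adding components in a new direction, we may assume $\|v\|=\|v'\|=\omega$.

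Put $h=(v+v')/2$ and $W=\operatorname{span}(y,h)$. Since $v-h$ is orthogonal to $y$ and $h$, we have $P_Wv=h$. By (5), $y-v$ is orthogonal to $R$ and $y-h$ is orthogonal to $T$. So for $i\in T$,
$$\langle y-v,P_Wx_i\rangle=\langle y-h,x_i\rangle=0 .$$
Thus $y-v$ is orthogonal to $R$ and to every decoy. For all $s$, this gives
$$V_s\le1-\frac{\langle y,y-v\rangle^2}{\|y-v\|^2}\le\omega^2=\frac{\rho(\nu)}{1-\tau^2}f(A^*).$$
Choose $\tau$ so that $\rho(\nu)/(1-\tau^2)\le\rho(\nu)+\varepsilon/2$. Then choose $\delta$ so that $\Delta_s\le\varepsilon\tau^2/2$, and apply Lemma 6. ∎

In (a) the benchmark is an optimal set, and it fits the response exactly. In (b) it is an arbitrary prescribed design, as in Theorem 2, and it need not be optimal in the hard instance.

## 6 Distributed Greedy

The unmodified algorithm analyzed in [1] also has a guarantee in terms of $\nu$ alone.

**Theorem 4.** *If $\nu(A^*)\ge\nu$, then DistributedGreedy with $k$ steps in each run has expected value at least $\frac\nu{12}f(A^*)$.*

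*Proof.* Let $V$ be the value returned, and write $P_{A^*}y=X\beta$ with $\beta$ supported on $A^*$. Let $T$ consist of the benchmark columns rejected by the first machine's set of columns. Let $R$ consist of those selected by their own machine.

Whether a machine accepts $i$ does not depend on where $i$ is placed. By symmetry among machines, $\Pr[i\in T]+\Pr[i\in R]=1$. Hence
$$f(A^*)=\mathbb E\big[\langle y,X\beta_T\rangle+\langle y,X\beta_R\rangle\big],\qquad\mathbb E\big[\|\beta_T\|^2+\|\beta_R\|^2\big]=\|\beta\|^2.$$
Lemma 2 for the first machine gives $\langle y,X\beta_T\rangle\le\sqrt V(\|X\beta_T\|+\|\beta_T\|)$. For the coordinator it gives the same bound with $R$. By Cauchy–Schwarz and Lemma 1(b) and (d),
$$\sqrt{f(A^*)}\le\sqrt{\mathbb EV}\left(\frac2{\sqrt{\nu(2-\nu)}}+\sqrt{\frac{2(2-\nu)}\nu}\right)\le(2+\sqrt2)\sqrt{\mathbb EV/\nu}.$$
The last step uses $2/z+\sqrt2\,z\le2+\sqrt2$ on $[1,\sqrt2]$. Finally, $(2+\sqrt2)^2<12$. ∎

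Since $\rho(\nu)\le2\nu$, this is within a factor $24$ of the limit in Theorem 3(b), for every design.

## 7 Conclusion

The subadditivity ratio of the benchmark determines what one round of distributed feature selection can guarantee: $\nu/2$ at sparsity $k$, and $\rho(\nu)$ when more features are allowed. We do not know whether $\nu/2$ is attainable in polynomial time, or what the exact ratio is at intermediate sparsity. Our lower bounds use $l\gg k^2$ machines, and better ratios may be possible with fewer.

## Appendix A: Proofs

### A.1 The Subadditivity Ratio

*Proof of Lemma 1.* Fix a split of $A^*$ into nonempty parts, and let $E_1,E_2$ be orthonormal bases of their spans. On $\operatorname{span}A^*$, the sum of the two projections has the same eigenvalues as the Gram matrix of $[E_1\ E_2]$. The least of these is $1-\|E_1^\top E_2\|_{\rm op}$. So $1-\nu(A^*)$ is the largest cosine between the two sides of a split, which gives the first inequality in (a).

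It follows that $2|\langle a,b\rangle|\le c(\|a\|^2+\|b\|^2)$, which gives the second. Unit vectors with inner product $-c$ attain both.

For (b), note that $\|w\|^2\ge(\|a\|-c\|b\|)^2+(1-c^2)\|b\|^2$ and $1-c^2=\nu(2-\nu)\ge\nu$.

By (a), changing signs in $\beta$ changes $\|X\beta\|^2$ by a factor between $1/K$ and $K$. If the signs on $T$ are independent and uniform, the mean squared length is $\|b\|^2+\|\beta_T\|^2$, because the columns are unit vectors. This proves (c). Randomizing all signs proves (d). ∎

### A.2 Screening

*Proof of Lemma 3.* Fix a column $i$. The $lN$ events that a given block accepts $i$ are exchangeable, and they are independent of the location of $i$. Let $p_i$ be their common probability. Then
$$s\ge\mathbb E|\mathrm{Sel}(B_1)|=\sum_i\frac{p_i}{lN}.$$
A given machine forwards $i$ with probability at most $Np_i/l$. Summing over $i$ gives the bound $N^2s$.

Let $D=A^*\setminus(T\cup R)$. If $i\in D$, then $B_1$ accepts $i$ and all $N$ blocks of the machine holding $i$ reject it. That machine is therefore not the first, and $B_1$ is the only accepting block among $N+1$ specified blocks. By exchangeability, $\Pr[i\in D]\le1/(N+1)$.

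Write $P_{A^*}y=X\beta^*$ with $\beta^*$ supported on $A^*$. Then
$$F\ge q(X\beta^*-X\beta^*_D)=f(A^*)-\|X\beta^*_D\|^2.$$
Two uses of Lemma 1(d) give $\mathbb E\|X\beta^*_D\|^2\le K\|\beta^*\|^2/N\le K^2f(A^*)/N$. ∎

### A.3 Selecting $k$ Features

*Proof of Lemma 4.* If $T$ is empty, then (ii) holds with $\alpha=0$. Otherwise $B_1$ is nonempty, so $m$ is defined. Put $\mu_0=\theta\|\beta_T\|_1$. By Lemma 1(d), $\mu_0^2\le k\theta^2KF\le k\theta F$.

If $m^2\ge F$, the best multiple of the first selected column has $\Psi=m^2/(1+1/k)\ge\theta F$, which is (i).

Columns of $T$ are rejected, so they have absolute correlation at most $m$ with $y$. Hence $\langle y,\theta a\rangle\le m\mu_0$. If $m\mu_0\le\varepsilon\theta F$, then (ii) holds with $\alpha=0$.

In the remaining case, $m^2<F$ and $m\mu_0>\varepsilon\theta F$. Thus
$$\varepsilon\theta<\frac{m\mu_0}{m^2}=\frac{\mu_0}m=\frac{\mu_0^2}{m\mu_0}<\frac k\varepsilon .$$
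So Algorithm 2 tries a radius $\mu\in[\mu_0,(1+\varepsilon)\mu_0]$, and $\mu^2\le2k\theta F$. Every iterate of that run is a combination of selected columns whose coefficients have $\ell_1$ norm at most $\mu$. If $q(h_r)\ge3\theta F$, the coefficients of $h_r$ satisfy (i).

Otherwise, let $G_j=\langle y-h_j,u_j-h_j\rangle$. Since $\|u_j-h_j\|\le2\mu$,
$$q(h_{j+1})-q(h_j)\ge2\eta G_j-4\eta^2\mu^2.$$
Summing over $j<r$ shows that some $j$ has
$$G_j\le\frac{3\theta F}{2\eta r}+2\eta\mu^2\le\varepsilon\theta F.$$
The vector $\theta a$ lies in the convex hull of $\{\pm\mu x_i:i\in T\}$. None of these points beats $u_j$, because $T$ is rejected. Therefore $\langle y-h_j,\theta a-h_j\rangle\le G_j$, and the coefficients of $h_j$ satisfy (ii). ∎

### A.4 The Function $\rho$

*Proof of Lemma 5.* When $\|a+b\|=1$, the parallelogram law gives
$$2\|b+a/2\|^2+2\|a/2\|^2=1+\|b\|^2.\tag{6}$$
So for fixed $\|a\|$, the objective increases with $\|b\|$. Feasible lengths satisfy $\|a\|^2+\|b\|^2-2c\|a\|\|b\|\le1$. Increase $\|b\|$ until this is an equality. The new lengths are realized by a feasible pair with cosine $-c$. Substituting $t=\|b\|/\|a\|$ gives (1). The case $a=0$ has objective $1$, as does $t=0$, so it can be omitted.

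Taking $t=c$ in (1) gives $\rho\le1-c^2$. By (6) and the calculation in Lemma 1(b), $M^2\le1+\|b\|^2\le1+1/(1-c^2)$. These are the two stated bounds.

For $c=0$, put $z=\sqrt{1+4t^2}$. The expression in (1) becomes $(z^2+3)/(1+z)^2$, whose minimum is $3/4$, at $z=3$. ∎

### A.5 Hiding Columns

*Proof of Lemma 6.* We construct a random instance. All rotations below are independent, Haar-distributed orthogonal maps of $\mathbb R^n$ that fix $W$ pointwise.

**The instance.** Draw a rotation $O$, and call the columns $Ox_i$, $i\in A^*$, *planted*. For each $i\in T$, reserve a group of $D=\lfloor d/k\rfloor$ indices. Put $Ox_i$ at a uniformly random index $J_i$ of the group, and put independently rotated copies of $x_i$ at the others. Give the remaining planted columns fixed indices. Fill any unused indices with orthonormal vectors in extra coordinates.

As $n\to\infty$, the Gram matrix of $y$ and the $d$ columns converges in probability to the one in which the independent copies are decoys. In that limit, distinct columns are linearly independent. Repeated columns arise only when $x_i\in W$, and those are exact repeats for every $n$. So $f$ converges on each of the finitely many sets of columns. For large $n$, the best set of at most $s$ columns that avoids all the $J_i$ therefore has expected value at most $V_s+k/l$.

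Since $f\le1$ and $|T|\le k$, it now suffices to prove, for each $i\in T$,
$$\Pr[J_i\text{ is output}]\le\frac{k-1}l+\frac{\Gamma+2s}D.\tag{7}$$
Some instance in the support then satisfies the lemma.

**Conditioning.** Write the columns of group $i$ as $O_1x_i,\dots,O_Dx_i$, where $J=J_i$ and $O_J=O$. The rotations $O_1,\dots,O_D$ are independent and identically distributed, and $J$ is independent of them.

Call a machine *informed* if it holds one of the other $k-1$ planted columns. Let $H$ be the set of indices of the group that lie on informed machines. Then $\Pr[J\in H]\le(k-1)/l$.

Condition on the partition, the protocol's coins, the other planted indices, the unplanted columns of the other groups, and $(O_j)_{j\in H}$. The messages of the uninformed machines are now a function $\xi$ of $(O_j)_{j\notin H}$ alone, so they are independent of $J$. The messages of the informed machines are a function of $O_J$.

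**Forwarding protocols.** The set of forwarded indices of the group outside $H$ is independent of $J$. It contains $J$ with probability at most $\Gamma/D$, which proves (7).

**Bit protocols.** The output is a set $L(\xi,O_J)$ of size at most $s$. For each fixed possible value $z$ of $\xi$, define
$$Z_z=\#\{j\notin H:\ j\in L(z,O_j)\}.$$
This is a sum of independent indicators. Their means add up to at most $s$, because the $O_j$ have a common distribution. Hence $\mathbb E\,2^{Z_z}\le e^s$. Writing $|z|$ for length, Jensen's and Kraft's inequalities give
$$\mathbb E\big[Z_\xi-|\xi|\big]\le\log_2\sum_z2^{-|z|}\,\mathbb E\,2^{Z_z}\le s\log_2e\le2s.$$
The conditional probability that $J\notin H$ and $J$ is output equals $\mathbb EZ_\xi/D$. Averaging over the conditioning and using $\mathbb E|\xi|\le\Gamma$ proves (7). ∎
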